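# A Simple Recourse Model for Power Dispatch with Many Time Intervals: Minimax Rates for the Optimal Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the optimal schedules of a power dispatch model can be estimated from $n$ demand records when the number $N$ of time intervals is large. The error is the Euclidean Hausdorff distance divided by $\sqrt N$. We assume a fixed set of plants, uniformly bounded model data, smooth marginal densities bounded below on the range of possible outputs, and level constraints for at most one storage plant.

Under arbitrary dependence between the intervals, the worst-case minimax error has order $\min\{(N/n)^{1/2},n^{-1/4}\}$. Hence the rate $n^{-1/4}$ of Gröwe and Römisch, which is not sharp for fixed $N$, is sharp once $N\ge\sqrt n$. For independent demands, no level constraints and $(\log n)^2\le N\le e^n$, the order is the same expression with $n\log N$ in place of $n$. It is attained by fitting all marginals jointly. Inserting separately computed root-$n$ estimates of the marginal distribution functions, such as kernel estimates, cannot give this gain.

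## 1 Introduction

We consider the model of Gröwe and Römisch [5]. Thermal plants, pumped storage plants and an energy contract are scheduled over $N$ time intervals, and deviations from the random demand are charged by simple recourse. In [5], each marginal distribution function is replaced by a kernel estimate based on $n$ observations. The expected Hausdorff distance between the estimated and the true solution set is then $O(n^{-1/4})$ ([5, Remark 4.5]).

For a fixed model, later Lipschitz stability results improve this to $n^{-1/2}$ (see [13], [15], and also [6]). Their constants depend on the model, and thus on $N$. In the application of [5], $N=24$ and $n=436$, so $N$ is about $\sqrt n$. This raises two questions:

(1) What is the best possible rate as a function of both $N$ and $n$?

(2) If the demands are independent, is anything lost by estimating their distributions one at a time?

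Theorem 2.1 answers both under uniform bounds on the data and the densities. With level constraints for at most one plant, the worst-case root mean square error per interval has exact order $n^{-1/4}$ for $N\ge\sqrt n$. The lower bound holds for every estimator, even when the demand is known to be normal.

The answer to (2) is yes, although the program depends only on the marginals. For independent demands and no level constraints, the best rate valid for all $N$ is $(n\log n)^{-1/4}$. Separately computed root-$n$ estimates remain at $n^{-1/4}$.

The closest results we know concern different settings. Local minimax theory for stochastic programs of fixed dimension is developed in [3] and [18]. Sampling bounds for bang-bang controls [11] and sensitivity bounds independent of the horizon [16] use growth or second-order conditions in the whole decision vector. We assume no such condition, and our solution sets need not be singletons. Bias correction for large weakly coupled programs is studied in [7], with the aim of evaluating policies.

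Our lower bound for independent demands uses the moment-matching priors of Lepski, Nemirovski and Spokoiny [9] and of Cai and Low [1]. Reducing bias by polynomial approximation also comes from these papers, and fitting one object to many debiased functionals is in the spirit of [8]. The main new steps are a stability estimate that reduces the whole solution set to a family of sums (Theorem 3.6), and an estimator of these sums for nonparametric marginals (Proposition 4.2).

Section 2 describes the model and states the result. Section 3 contains the stability analysis, and Section 4 constructs the joint estimate. In Section 5, all lower bounds of Theorem 2.1 are derived from one example.

## 2 The dispatch model and its estimation risk

There are $K\ge0$ thermal plants and $M\ge1$ storage plants. The decision in interval $r$ is
$$x_r=(y_r,s_r,w_r,e_r)\in\mathbb R^K\times\mathbb R^M\times\mathbb R^M\times\mathbb R .$$
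Its components are thermal output, storage output, pumping input and contracted power. The net output (the *tender*) and the cost are
$$[Ax]_r=a^Tx_r:=\sum_l y_{lr}+\sum_j(s_{jr}-w_{jr})+e_r,$$
$$g(x)=\sum_r g_r(x_r),\qquad g_r(x_r)=\sum_l g_{lr}(y_{lr})+d_re_r .$$
The constraints are
$$x_r\in X_r\quad(r=1,\dots,N),\qquad \sum_r Bx_r\in J. \tag{2.1}$$
Here $X_r$ is a compact box, $B$ is a fixed matrix with $k$ rows, and $J$ is a product of closed, possibly unbounded, intervals. The rows of $B$ describe fuel quotas, contract volumes and storage balances over the whole horizon. The first row is the balance $s_{1r}-\eta w_{1r}$ of the first storage plant, with efficiency $\eta\in(0,1]$.

The model may also have *level constraints* for this plant, given by closed intervals $J_r$:
$$\sum_{i\le r}(s_{1i}-\eta w_{1i})\in J_r\qquad(r=1,\dots,N). \tag{2.2}$$

Let the demand have distribution $\mu$ with marginal distribution functions $F_r$. Let $q_r^+,q_r^-$ be the unit costs of shortage and surplus, and put $q_r=q_r^++q_r^-$. Dropping an additive constant, we write the expected recourse cost as
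$$Q_\mu(\chi)=\sum_r Q_r(\chi_r;F_r),\qquad Q_r(t;F)=\int_0^t\big(q_rF(u)-q_r^+\big)\,du .$$
We denote by $\psi(\mu)$ the set of minimizers of $U_\mu(x):=g(x)+Q_\mu(Ax)$ over the feasible set.

Fix $K$, $M$, $B$ and a number $\Lambda\ge20$. We make two assumptions.

**(A1)** The feasible set is nonempty, and all coordinates of points of $X_r$ lie in $[-\Lambda,\Lambda]$. The $g_{lr}$ are quadratic with $g_{lr}''\ge1/\Lambda$, and $q_r\ge1/\Lambda$. The coefficients of $g_{lr}$ and the numbers $d_r,q_r^\pm$ have modulus at most $\Lambda$.

**(A2)** Each $F_r$ is twice continuously differentiable with $|F_r''|\le\Lambda$, and $F_r'\ge1/\Lambda$ on $I_r:=\{a^T\xi:\xi\in X_r\}$.

A *model* always satisfies (A1). Let $\mathcal P$ be the set of distributions satisfying (A2), and $\mathcal P_{\rm ind}$ the subset with independent marginals. Note that (A2) requires positivity on all of $I_r$, whereas [5] requires it only near the optimal tender.

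An estimator $\hat\psi$ is a measurable map from $n$ independent demand vectors with law $\mu$ to nonempty compact sets. With $d_H$ the Hausdorff distance for the Euclidean norm $\|\cdot\|$, put
$$R(N,n)=\sup_{\text{models}}\ \inf_{\hat\psi}\ \sup_{\mu\in\mathcal P}\ N^{-1/2}\,\mathrm E\,d_H(\hat\psi,\psi(\mu)).$$
Define $R_{\rm ind}(N,n)$ in the same way, using $\mathcal P_{\rm ind}$ and models without level constraints.

We call an estimate $\hat\mu$ *marginal-wise* if its $r$-th marginal distribution function $\hat F_r$ depends only on the $r$-th components of the sample and, for a fixed $\beta>0$,
$$\mathrm E\|\hat F_r-F_r\|_\infty^2\le\beta^2/n\qquad(\mu\in\mathcal P,\ r=1,\dots,N). \tag{2.3}$$
The empirical distribution function $F^{(n)}$ of $n$ observations from $F$ satisfies (see [10])
$$\mathrm P\big(\sqrt n\,\|F^{(n)}-F\|_\infty>z\big)\le2e^{-2z^2}. \tag{2.4}$$
So the empirical measure is marginal-wise with $\beta=1$. By [5, Lemma 4.1], smoothing with a nonnegative kernel of mean zero and finite variance adds $O(b_n^2)$ to the uniform error. Hence the kernel estimates of [5] with bandwidth $b_n\le n^{-1/4}$ are marginal-wise as well.

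Constants $c,C>0$, including those implicit in $\asymp$, depend only on $K,M,B,\Lambda$ and, where it occurs, on $\beta$. Put
$$\omega(t)=\min\{t,\sqrt t\},\qquad \rho(N,t)=N^{-1/2}\omega(N/\sqrt t)=\min\{(N/t)^{1/2},\,t^{-1/4}\}.$$
The function $\omega$ is increasing, concave and subadditive.

**Theorem 2.1**

Let $N,n\ge2$.

(a) $R(N,n)\asymp\rho(N,n)$. The upper bound is attained by $\psi(\hat\mu)$ for every marginal-wise $\hat\mu$.

(b) If $(\log n)^2\le N\le e^n$, then $R_{\rm ind}(N,n)\asymp\rho(N,n\log N)$. Moreover,
$$\sup_{N\ge2}R_{\rm ind}(N,n)\asymp(n\log n)^{-1/4}.$$

(c) For each $N$ there are a model without level constraints and a distribution $\mu_0\in\mathcal P_{\rm ind}$ such that, for $n\ge n_0(\beta)$, every marginal-wise $\hat\mu$ satisfies
$$N^{-1/2}\,\mathrm E\,d_H(\psi(\hat\mu),\psi(\mu_0))\ge c\,\rho(N,n).$$

The proof occupies Sections 3–5.

## 3 Stability analysis

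An *elementary vector* of a subspace $V\subset\mathbb R^p$ is a nonzero vector of $V$ with inclusion-minimal support. We use two facts from [12]:

- A vector of $V$ whose support lies in that of an elementary vector is a multiple of it.
- Every $z\in V$ is a *conformal* sum of elementary vectors: each nonzero entry of a summand has the sign of the corresponding entry of $z$.

The first lemma is a classical exchange argument (cf. [4]).

**Lemma 3.1**

Let $f:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be separable and convex, and let $\mathcal I$ be a set of coordinates. Let $S(v)$ be the set of minimizers of $f$, with finite value, on $\{z\in V:z_{\mathcal I}=v\}$.

If $z\in S(v)$ and $z'\in S(v')$, there is a conformal sum $u$ of elementary vectors, none vanishing on $\mathcal I$, such that $z+u\in S(v')$ and $z'-u\in S(v)$.

**Proof**

Decompose $z'-z$ conformally. Let $u'$ be the sum of the terms that vanish on $\mathcal I$, and $u$ the sum of the others. Since $u_iu_i'\ge0$ for all $i$, convexity in each coordinate gives
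$$f(z+u)+f(z+u')\le f(z)+f(z').$$
The point $z+u$ is admissible for $v'$, and $z+u'=z'-u$ is admissible for $v$. Hence both are optimal. •

Let $V_N$ be the space of all $(x,\chi,\sigma,\tau,v)$ with
$$\chi=Ax,\qquad \sigma_r=\sum_{i\le r}(s_{1i}-\eta w_{1i}),\qquad \tau+v=\sum_rBx_r .$$
Without the levels $\sigma$, the next lemma is a simple case of the known bounds for $N$-fold matrices [2], [14].

**Lemma 3.2**

There is a constant $\kappa$, independent of $N$, such that every elementary vector $z=(x,\chi,\sigma,\tau,v)$ of $V_N$ satisfies $\|x\|_1\le\kappa|z_i|$ for each nonzero entry $z_i$.

**Proof**

Let $\mathcal R=\{r:x_r\ne0\}$, which we may assume nonempty. Put $\sigma_0=0$ and $\mathcal Z=\{r:\sigma_{r-1}\ne0=\sigma_r\}$. Each $r\in\mathcal Z$ follows a maximal run of nonzero levels. Both $r$ and the first index of that run lie in $\mathcal R$, and these pairs are disjoint. Thus $|\mathcal Z|\le|\mathcal R|/2$.

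Replace $x_r$ by $t_rx_r$ for $r\in\mathcal R$. Require that the new levels vanish on $\mathcal Z$, and that $\sum_rt_r(Bx_r)_i=0$ whenever $\tau_i=v_i=0$. These are at most $|\mathcal R|/2+k$ linear conditions on $t$.

If $\sigma_{r-1}=\sigma_r=0$, the new level does not change at $r$. By induction, the new levels vanish wherever the old ones do. So the rescaled $x$ extends to a vector of $V_N$ with support in that of $z$, which forces $t$ to be constant. Therefore $|\mathcal R|/2-k\le1$.

Deleting the intervals outside $\mathcal R$ gives a vector of $V_{|\mathcal R|}$ with the same set of nonzero values and the same $\|x\|_1$. It is elementary, since a vector of smaller support could be extended to $V_N$ by inserting idle intervals. Up to scaling, the spaces $V_1,\dots,V_{2k+2}$ have finitely many elementary vectors. This gives $\kappa$. •

For $V=V_N$, conformality now shows that the $x$-part of $u$ in Lemma 3.1 satisfies
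$$\|u_x\|_1\le\kappa\,\|z_{\mathcal I}-z'_{\mathcal I}\|_1. \tag{3.1}$$
Since $\|u\|^2\le\|u\|_\infty\|u\|_1$, we also have
$$\|x-x'\|\le C\omega(\|x-x'\|_1)\qquad\text{for }x,x'\in X:=X_1\times\dots\times X_N. \tag{3.2}$$
For distributions $\mu,\nu$ with marginals $F_r,G_r$, put
$$\delta(\mu,\nu)=\Big(\sum_r\|F_r-G_r\|_\infty^2\Big)^{1/2}.$$

**Proposition 3.3**

For every model, every $\mu\in\mathcal P$ and every distribution $\nu$,
$$d_H(\psi(\mu),\psi(\nu))\le C\omega\big(\sqrt N\,\delta(\mu,\nu)\big).$$

**Proof**

Let $x\in\psi(\mu)$ and $x'\in\psi(\nu)$ have tenders $\chi$ and $\chi'$. The function $Q_\mu$ is strongly convex on $I_1\times\dots\times I_N$ with modulus $\Lambda^{-2}$. Using $U_\nu(x')\le U_\nu(x)$, we obtain
$$\frac{\|\chi'-\chi\|^2}{2\Lambda^2}\le U_\mu(x')-U_\mu(x)\le\sum_rq_r\int_{\chi_r}^{\chi_r'}(F_r-G_r)\le2\Lambda\,\delta(\mu,\nu)\|\chi'-\chi\|. \tag{3.3}$$
Hence $\|\chi'-\chi\|_1\le C\sqrt N\delta(\mu,\nu)$.

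Both $x$ and $x'$ minimize $g$ among the feasible points with their own tender. Apply Lemma 3.1 in $V_N$, with $\mathcal I$ the coordinates of $\chi$. Take for $f$ the sum of $g$ and the convex indicators of $x\in X$, $\tau\in J$, $v=0$ and, if present, $\sigma_r\in J_r$. This gives $x+u_x\in\psi(\nu)$ and $x'-u_x\in\psi(\mu)$. Now use (3.1) and (3.2). •

**Remark 3.4**

A marginal-wise estimate has $\mathrm E\,\delta(\mu,\hat\mu)\le\beta\sqrt{N/n}$. By Jensen's inequality, Proposition 3.3 gives the upper bound in Theorem 2.1(a).

The proof also shows that the mean absolute error per interval is $O(n^{-1/2})$, uniformly in $N$. The exponent $1/4$ arises in the Euclidean norm because the error can concentrate in few intervals.

For the rest of this section and in Section 4, there are no level constraints. Let $\psi(\nu,v)$ be the solution set when $J$ is replaced by $J+v$.

**Lemma 3.5**

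There is a constant $C_0$ such that the following holds for every distribution $\nu$.

(a) If $\psi(\nu,v')\neq\emptyset$, each point of $\psi(\nu,v)$ is within $\ell_1$-distance $\kappa\|v-v'\|_1$ of $\psi(\nu,v')$.

(b) There is $\pi\in\mathbb R^k$ with $\|\pi\|\le C_0$ such that each $x\in\psi(\nu)$ minimizes $U_\nu(x)+\pi^T\sum_rBx_r$ on $X$, and $\sum_rBx_r$ maximizes $\tau\mapsto\pi^T\tau$ on $J$.

**Proof**

For (a), use Lemma 3.1 and (3.1), with $\mathcal I$ the coordinates of $v$. Here $f$ is $g(x)+Q_\nu(\chi)$ plus the indicators of $x\in X$ and $\tau\in J$.

The function $U_\nu$ is $C$-Lipschitz on $X$ for the $\ell_1$-norm. By (a), the convex optimal value function $\varphi(v)$ is $C_0$-Lipschitz on its domain. It has the finite, convex, $C_0$-Lipschitz extension $\inf_{v'}\{\varphi(v')+C_0\|v-v'\|\}$. So it has a subgradient $-\pi$ at $0$ with $\|\pi\|\le C_0$. Thus
$$U_\nu(x)+\pi^T\Big(\sum_rBx_r-\tau\Big)\ge\varphi(0)\qquad(x\in X,\ \tau\in J).$$
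Equality holds for $x\in\psi(\nu)$ and $\tau=\sum_rBx_r$. This proves (b). •

For $t\in I_r$, let $h_r(t,\pi)$ and $S_r(t,\pi)$ be the optimal value and the solution set of
$$\min\{g_r(\xi)+\pi^TB\xi:\ \xi\in X_r,\ a^T\xi=t\}. \tag{3.4}$$
For $\mu\in\mathcal P$, let $t_r(F_r,\pi)$ be the unique minimizer of the strongly convex function $h_r(\cdot,\pi)+Q_r(\cdot\,;F_r)$ on $I_r$. The computation (3.3), applied to one interval, gives for $\mu,\nu\in\mathcal P$
$$|t_r(F_r,\pi)-t_r(G_r,\pi)|\le C\|F_r-G_r\|_\infty. \tag{3.5}$$
For $\|\pi\|\le C_0$ and $\alpha\in\mathbb R^k$ with $\|\alpha\|\le1$, define
$$H_r(t,\pi,\alpha)=\max_{\xi\in S_r(t,\pi)}\alpha^TB\xi,\qquad \Gamma_\mu(\pi,\alpha)=\sum_rH_r\big(t_r(F_r,\pi),\pi,\alpha\big),$$
$$\Delta(\mu,\nu)=\sup_{\pi,\alpha}|\Gamma_\mu(\pi,\alpha)-\Gamma_\nu(\pi,\alpha)| .$$
Thus $\Gamma_\mu(\pi,\cdot)$ is the support function of the total use of the shared resources at prices $\pi$.

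The entries of $a$ are $\pm1$. So the elementary vectors of $\{(\xi,t):a^T\xi=t\}$ have two nonzero entries, of equal modulus. Apply Lemma 3.1 to any $\xi\in S_r(t,\pi)$ and a maximizer $\xi'$ of $\alpha^TB\xi'$ on $S_r(t',\pi)$. Since $\xi'-u\in S_r(t,\pi)$, the resulting $u$ satisfies
$$\xi+u\in S_r(t',\pi),\qquad\|u\|_1\le|t-t'|,\qquad\alpha^TBu\ge H_r(t',\pi,\alpha)-H_r(t,\pi,\alpha). \tag{3.6}$$
In particular, $H_r(\cdot,\pi,\alpha)$ is $C$-Lipschitz.

The next estimate allows errors in different intervals to cancel.

**Theorem 3.6**

For a model without level constraints and $\mu,\nu\in\mathcal P$,
$$d_H(\psi(\mu),\psi(\nu))\le C\big[\delta(\mu,\nu)+\omega(\Delta(\mu,\nu))\big].$$

**Proof**

Let $x\in\psi(\mu)$, and take $\pi$ from Lemma 3.5(b) for $\mu$. Put $t_r=t_r(F_r,\pi)$ and $t_r'=t_r(G_r,\pi)$. Then $x_r\in S_r(t_r,\pi)$. By (3.6), the compact convex sets
$$D_r=\{u:\ x_r+u\in S_r(t_r',\pi),\ \|u\|_1\le|t_r-t_r'|\}$$
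are nonempty, and $D=\sum_rBD_r$ satisfies
$$\max_{v\in D}\alpha^Tv\ge\Gamma_\nu(\pi,\alpha)-\Gamma_\mu(\pi,\alpha)\ge-\Delta(\mu,\nu)\qquad(\|\alpha\|\le1).$$
Let $v=\sum_rBu_r$, with $u_r\in D_r$, be the point of $D$ of least norm. If $v\neq0$, the maximum for $\alpha=-v/\|v\|$ equals $-\|v\|$. Hence $\|v\|\le\Delta(\mu,\nu)$.

Put $x'_r=x_r+u_r$. By (3.5), $\|x'-x\|\le C\delta(\mu,\nu)$. The point $x'$ minimizes $U_\nu(x')+\pi^T\sum_rBx_r'$ on $X$, and $\sum_rBx_r'$ maximizes $\pi^T\tau$ on $J+v$. Therefore $x'\in\psi(\nu,v)$.

By Lemma 3.5(a) and (3.2), $x'$ is within $C\omega(\Delta(\mu,\nu))$ of $\psi(\nu)$. Interchanging $\mu$ and $\nu$ completes the proof. •

Although $\Gamma_\mu$ may be discontinuous in $\pi$, finitely many values suffice to control $\Delta$.

**Lemma 3.7**

There is a finite set $\mathcal N$ of pairs $(\pi,\alpha)$, depending only on the model and $n$, such that $\log|\mathcal N|\le C\log(nN)$ and
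$$\Delta(\mu,\nu)\le\max_{\mathcal N}|\Gamma_\mu-\Gamma_\nu|+CN/n\qquad(\mu,\nu\in\mathcal P).$$

**Proof**

The variables $s,w,e$ enter (3.4) linearly. For such a variable $\xi_i$, let $p_{ri}(\pi)$ be the cost per unit of its contribution $a_i\xi_i$ to the tender. It is affine in $\pi$. Call $\pi$ and $\pi'$ equivalent if each difference $p_{ri}-p_{rj}$ has the same sign ($-$, $0$ or $+$) at both. The classes are the faces of an arrangement of at most $CN$ hyperplanes, so there are at most $CN^k$ of them.

Fix $y$ and $t$. A feasible $(s,w,e)$ is optimal exactly when no contribution can be raised while a dearer one is lowered. So the optimal set depends on $\pi$ only through its class. By Lemma 3.1, this set is $1$-Lipschitz in $t-\sum_ly_l$ for the Hausdorff distance.

The set $S_r(t_r(F_r,\pi),\pi)$ consists of the minimizers on $X_r$ of
$$g_r(\xi)+\pi^TB\xi+Q_r(a^T\xi;F_r).$$
This function is uniformly strongly convex in $(y,a^T\xi)$, so its minimizers share one pair $(y,t)$. Replacing $\pi$ by $\pi'$ changes the function by at most $C\|\pi-\pi'\|$, and hence changes this pair by at most $C\|\pi-\pi'\|^{1/2}$. For equivalent $\pi,\pi'$ it follows that
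$$|\Gamma_\mu(\pi,\alpha)-\Gamma_\mu(\pi',\alpha')|\le CN\big(\|\pi-\pi'\|^{1/2}+\|\alpha-\alpha'\|\big).$$
In each class, intersected with $\{\|\pi\|\le C_0\}$, choose a maximal $n^{-2}$-separated set. Pair these points with a maximal $n^{-1}$-separated subset of the unit ball. The resulting $\mathcal N$ has at most $CN^kn^{3k}$ elements. •

## 4 Jointly fitted distribution estimates and asymptotic analysis

Inserting empirical marginals into $\Gamma_\mu$ can produce a bias of order $N/\sqrt n$. To reduce it, we write each summand as an integral of indicators. We then estimate the indicators by statistics with small bias, whose large variance averages out over the $N$ independent intervals.

**Lemma 4.1**

Let $m\ge1$ be an integer and $j\ge1$ an odd integer. There is a continuous function $\Psi(\gamma;p_1,\dots,p_{4j})$ on $[0,1]^{1+4j}$ with the following properties.

(a) $|\Psi|\le4\cdot81^j$.

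(b) $\Psi=1$ if all $p_i\le\gamma-5/\sqrt m$, and $\Psi=0$ if all $p_i\ge\gamma+5/\sqrt m$.

(c) If the $m\hat p_i$ are independent binomial $(m,p)$ variables and $p\ne\gamma$, then
$$\big|\mathrm E\,\Psi(\gamma;\hat p_1,\dots,\hat p_{4j})-\mathbf 1\{p<\gamma\}\big|\le C\big(1+j\sqrt m\,|p-\gamma|\big)^{-2}.$$

**Proof**

Let $Y(t)$ be the projection of $\sqrt m(\gamma-t)/4+b$ onto $[-1,1]$, where $|b|\le1/8$. Put $\bar Y(p)=\mathrm E\,Y(\hat p_1)$.

For $p=\gamma$ we have $\mathrm E|\sqrt m(\gamma-\hat p_1)/4|\le1/8$. Hence $|\bar Y(\gamma)-b|\le1/8$, and $\bar Y(\gamma)$ is strictly increasing in $b$. So exactly one $b$ gives $\bar Y(\gamma)=0$, and it depends continuously on $\gamma$. We use this $b$. Note that $Y(t)=\operatorname{sgn}(\gamma-t)$ if $\sqrt m|t-\gamma|\ge5$.

Put $u=\sqrt m|p-\gamma|$. With $Z$ binomial $(m-1,p)$,
$$\bar Y'(p)=m\,\mathrm E\big[Y((Z+1)/m)-Y(Z/m)\big]\le0 .$$
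By Chebyshev's inequality, $|Z-(m-1)p|\le\sqrt m$ with probability at least $3/4$. On this event, if $u\le1$, both $Z$ and $Z+1$ lie within $3\sqrt m$ of $m\gamma$, so the projection is inactive. Thus $\bar Y'(p)\le-3\sqrt m/16$ for $u\le1$.

Consequently $\bar Y(p)$ has the sign of $\gamma-p$, and
$$|\bar Y(p)|\ge\tfrac3{16}\min\{u,1\},\qquad1-|\bar Y(p)|\le100/u^2. \tag{4.1}$$
The second bound is trivial for $u\le10$. For $u>10$, its left side is at most $2\mathrm P(\sqrt m|\hat p_1-p|>u/2)\le2/u^2$.

Let $T_j$ be the Chebyshev polynomial of degree $j$, and put
$$\phi(v)=(T_j(v)/v)^4,\qquad\Pi(v)=\frac{\int_{-1}^v\phi}{\int_{-1}^1\phi}=\sum_{i=0}^{4j-3}c_iv^i .$$
Since $j$ is odd, $\phi$ is an even polynomial and $|T_j(v)|=|\sin(j\arcsin v)|$. Hence $\phi(v)\le v^{-4}$ on $[-1,1]$, and $\phi(v)\ge(2j/\pi)^4$ for $|v|\le1/j$. It follows that $\int_{-1}^1\phi\ge0.3j^3$ and
$$|\Pi(v)-\mathbf 1\{v>0\}|\le\min\Big\{1,\frac{4(1-|v|)}{(j|v|)^3}\Big\}\qquad(0<|v|\le1). \tag{4.2}$$
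By the three-term recursion, the moduli of the coefficients of $T_j$ sum to at most $3^j$. As $c_0=1/2$, we get $\sum_i|c_i|\le4\cdot81^j$.

Now set
$$\Psi=\sum_ic_i\,Y(p_1)\cdots Y(p_i).$$
Part (a) is immediate, and (b) follows from $\Pi(1)=1$ and $\Pi(-1)=0$. By independence, $\mathrm E\Psi=\Pi(\bar Y(p))$. By (4.1) and (4.2), the error in (c) is at most $\min\{1,C(ju)^{-3}\}$ for $u\le1$, and at most $Cj^{-3}u^{-2}$ for $u\ge1$. This proves (c). •

Put $\lambda=\min\{\log N,n\}$.

**Proposition 4.2**

Consider a model without level constraints, with $N\ge(\log n)^2$ and $\lambda\ge40$. There are estimators $\hat\Gamma(\pi,\alpha)$ such that
$$\mathrm E\max_{\mathcal N}|\hat\Gamma-\Gamma_\mu|\le CN/\sqrt{n\lambda}\qquad(\mu\in\mathcal P_{\rm ind}).$$

**Proof**

Let $j$ be the largest odd integer not exceeding $\lambda/40$, and put $m=\lfloor n/(4j)\rfloor$. Then $j\asymp\lambda$, $m\asymp n/\lambda$ and $81^j\le N^{1/8}$. Form $4j$ disjoint subsamples of size $m$, with empirical marginals $F_r^1,\dots,F_r^{4j}$.

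Fix $r,\pi,\alpha$. Write $H=H_r(\cdot,\pi,\alpha)$, $t^*=t_r(F_r,\pi)$ and $t_0=\min I_r$. For $t$ in the interior of $I_r$, let $\gamma(t)$ be the projection onto $[0,1]$ of
$$\big(q_r^+-\partial_t^+h_r(t,\pi)\big)/q_r ,$$
where $\partial_t^+$ is the right derivative. Neither $H$ nor $\gamma$ depends on $\mu$.

The optimality of $t^*$ and the convexity of $h_r(\cdot,\pi)$ give $\gamma(t)\ge F_r(t^*)$ for $t<t^*$, and $\gamma(t)\le F_r(t^*)$ for $t>t^*$. By (A2), for $t\ne t^*$,
$$\operatorname{sgn}(\gamma(t)-F_r(t))=\operatorname{sgn}(t^*-t),\qquad|\gamma(t)-F_r(t)|\ge|t-t^*|/\Lambda. \tag{4.3}$$
Since $H$ is $C$-Lipschitz,
$$H(t^*)=H(t_0)+\int_{I_r}H'(t)\,\mathbf 1\{F_r(t)<\gamma(t)\}\,dt .$$
We define $\hat\Gamma(\pi,\alpha)=\sum_r\hat H_r$, where
$$\hat H_r=H(t_0)+\int_{I_r}H'(t)\,\Psi\big(\gamma(t);F_r^1(t),\dots,F_r^{4j}(t)\big)\,dt .$$
By Lemma 4.1(c) and (4.3),
$$|\mathrm E\hat H_r-H(t^*)|\le C\int_{\mathbb R}\big(1+j\sqrt m\,|t|/\Lambda\big)^{-2}dt\le\frac C{j\sqrt m}\le\frac C{\sqrt{n\lambda}}. \tag{4.4}$$

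Next, put $Z_r=\sqrt m\max_i\|F_r^i-F_r\|_\infty$. By Lemma 4.1(b) and (4.3), $\Psi$ equals the indicator whenever $|t-t^*|\ge\Lambda(5+Z_r)/\sqrt m$. Hence
$$|\hat H_r-H(t^*)|\le CN^{1/8}(1+Z_r)/\sqrt m .$$
By (2.4), $\mathrm P(Z_r>z)\le8je^{-2z^2}$. So $\hat H_r-\mathrm E\hat H_r$ has sub-Gaussian norm at most $CN^{1/8}\sqrt{j/m}\le CN^{1/8}\lambda/\sqrt n$.

These variables are centred and independent over $r$. Their sum therefore has sub-Gaussian norm at most $CN^{5/8}\lambda/\sqrt n$. The expected maximum modulus of $p$ sub-Gaussian variables is at most $C\sqrt{\log2p}$ times their largest norm (see [17, Sections 2.5–2.6] for both facts). Thus
$$\mathrm E\max_{\mathcal N}|\hat\Gamma-\mathrm E\hat\Gamma|\le CN^{5/8}\lambda\sqrt{\log(nN)/n}\le CN/\sqrt{n\lambda},$$
because $\log(nN)\le2\sqrt N$ and $\lambda^{3/2}\le CN^{1/8}$. Adding the sum of (4.4) over $r$ proves the claim. •

**Theorem 4.3**

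Let $N,n\ge2$ and $N\ge(\log n)^2$. For each model without level constraints there is an estimate $\hat\mu$ such that
$$\mathrm E\,d_H(\psi(\hat\mu),\psi(\mu))\le C\omega\big(N/\sqrt{n\lambda}\big)\qquad(\mu\in\mathcal P_{\rm ind}).$$

**Proof**

Let $\mu_n$ be the empirical measure. If $\lambda<40$, take $\hat\mu=\mu_n$ and use Remark 3.4. Otherwise put
$$\mathcal L(\nu)=\delta(\nu,\mu_n)+\omega\big(\max_{\mathcal N}|\Gamma_\nu-\hat\Gamma|\big)\qquad(\nu\in\mathcal P_{\rm ind}).$$
The space $(\mathcal P_{\rm ind},\delta)$ is separable, and $\mathcal L$ is continuous on it by (3.5) and (3.6). Let $\hat\mu$ be the first member of a fixed dense sequence with $\mathcal L(\hat\mu)\le\inf\mathcal L+1/n$. This choice is measurable. By subadditivity,
$$\delta(\hat\mu,\mu)+\omega\big(\max_{\mathcal N}|\Gamma_{\hat\mu}-\Gamma_\mu|\big)\le2\mathcal L(\mu)+1/n .$$
Theorem 3.6, Lemma 3.7, Proposition 4.2 and Jensen's inequality now give
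$$\mathrm E\,d_H(\psi(\hat\mu),\psi(\mu))\le C\Big[\sqrt{N/n}+\omega(N/n)+\omega\big(N/\sqrt{n\lambda}\big)\Big].$$
Since $\lambda\le\min\{N,n\}$, the last term is the largest. •

**Remark 4.4**

This proves both upper bounds in Theorem 2.1(b). For $N\le e^n$ we have $\lambda=\log N$. For the supremum over $N$, use Remark 3.4 when $N\le\max\{n^{1/4},(\log n)^2\}$. For larger $N$, use Theorem 4.3 with $\lambda\ge\frac14\log n$.

We make no claim that $\hat\mu$ can be computed efficiently.

## 5 Test example and lower bounds

In the following example, small errors in the daytime outputs add up in the storage balance. The total error then falls on a few night intervals, in which the pump switches between rest and full load.

**Example 5.1**

Let $L=\lfloor N/2\rfloor$, $q_r^+=3$ and $q_r^-=1$. Only the first storage plant and the contract are used, and we drop the plant index.

- At *night* ($1\le r\le L$), let $w_r\in[0,1]$, $e_r\in[-1,2]$ and $d_r=\eta p_r$, where $p_r=1+(r-1)/L$.
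- By *day* ($L<r\le2L$), let $s_r\in[0,1]$.

All other variables are fixed at zero. The only linking constraint is $\sum_rs_r=\eta\sum_rw_r$.

The true demands are normal with variance $1$. Their means are $\theta_r\in[-1,2]$ by day and $0$ otherwise. Let $\Phi$ be the standard normal distribution function. Since $\Phi'(2)>1/20$, assumption (A2) holds.

Let $\nu$ be any distribution, with marginals $G_r$, and let $x\in\psi(\nu)$. Lemma 3.5(b) provides a multiplier $\pi\in\mathbb R$ for the balance. By day, $s_r$ minimizes on $[0,1]$ a convex function with right derivative
$$4G_r(s)-3+\pi. \tag{5.1}$$
At night, with $\chi_r=e_r-w_r$, the function minimized is
$$\big[d_r\chi_r+Q_r(\chi_r;G_r)\big]+\eta(p_r-\pi)w_r .$$
Call a night interval *regular* if $\|G_r-\Phi\|_\infty\le1/20$. Then $G_r(-1)<1/4$ and $G_r(1)>3/4$. Since $0<d_r<2$, the bracket attains its global minimum in $[-1,1]$. Such a tender is compatible with every $w_r\in[0,1]$. Hence, in regular intervals,
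$$w_r=1\ \text{ if }p_r<\pi,\qquad w_r=0\ \text{ if }p_r>\pi. \tag{5.2}$$

For the true demands, all night intervals are regular. Write $[\cdot]_0^1$ for the projection onto $[0,1]$, and put $W=\sum_rw_r$. Then
$$w_r=[W-r+1]_0^1,\qquad s_r=[\theta_r+\zeta(\pi)]_0^1,\qquad\zeta(\pi)=\Phi^{-1}\big((3-\pi)/4\big),$$
with $\zeta=+\infty$ for $\pi\le-1$ and $\zeta=-\infty$ for $\pi\ge3$. The function $\zeta$ is nonincreasing and $\zeta(1)=0$. On $[1,2]$ it satisfies $|\zeta'|\le1$ and $-1\le\zeta\le0$.

The tenders are unique by (3.3), so the solution is unique. If two such solutions have $|W-W'|=t$, then $w-w'$ has $\ell_1$-norm $t$ and at most $t+2$ nonzero entries. Therefore
$$\|x-x'\|\ge t/\sqrt{t+2}\ge\omega(t)/2. \tag{5.3}$$

**Lemma 5.2**

Let $W_0\in\{0,\dots,L-1\}$ and $0<\varepsilon\le L-W_0$. Put $\pi_0=1+W_0/L$ and $\Sigma=\sum_{\rm day}[\theta_r+\zeta(\pi_0)]_0^1$.

If $\Sigma\le\eta W_0$, then $W\le W_0$. If $\Sigma\ge\eta W_0+2\varepsilon$, then $W\ge W_0+\varepsilon$.

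**Proof**

If $W>W_0$, then $w_{W_0+1}>0$. By (5.2), $\pi\ge\pi_0$, and so $\Sigma\ge\sum_rs_r=\eta W>\eta W_0$.

If $W<W_0+\varepsilon$, then $w_{\lfloor W\rfloor+1}<1$. By (5.2), $\pi\le\pi_0+\varepsilon/L\le2$, and so $\zeta(\pi)\ge\zeta(\pi_0)-\varepsilon/L$. Thus $\Sigma\le\eta W+\varepsilon<\eta W_0+2\varepsilon$. •

We use the following standard testing bound.

**(T)** Let two priors give mass at least $7/8$ to sets $\Theta_0$ and $\Theta_1$ of distributions, respectively. Suppose that $d_H(\psi(\mu),\psi(\nu))\ge\sigma$ on $\Theta_0\times\Theta_1$, and that the two mixed laws $P_0,P_1$ of the sample have total variation distance at most $1/2$. Then every estimator has maximal expected error at least $\sigma/16$.

To see this, let $\mathcal A$ be the event that $d_H(\hat\psi,\psi(\mu))<\sigma/2$ for some $\mu\in\Theta_0$. The two average errors sum to at least $\frac\sigma2\big(P_0(\mathcal A^c)+P_1(\mathcal A)-\frac14\big)\ge\sigma/8$.

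**Theorem 5.3**

In Example 5.1, every estimator $\hat\psi$ satisfies the following bounds.

(a) If the demands are jointly normal, with correlation $1/2$ between day intervals and no other correlation, then
$$\sup_\theta\mathrm E\,d_H(\hat\psi,\psi(\mu))\ge c\,\omega(N/\sqrt n).$$

(b) If the demands are independent and $N\le e^n$, then
$$\sup_\theta\mathrm E\,d_H(\hat\psi,\psi(\mu))\ge c\,\omega\big(N/\sqrt{n\log N}\big).$$

**Proof**

(a) Compare $\theta_r\equiv0$ with $\theta_r\equiv h:=1/(2\sqrt n)$. Lemma 5.2 with $W_0=0$ gives $W=0$ and $W\ge Lh/2$, respectively. The Kullback–Leibler divergence of the samples is $nh^2L/(L+1)\le1/4$. Pinsker's inequality, (5.3) and (T) give the claim.

(b) For $N$ below any fixed constant, the same argument with independent demands and $h=1/(2\sqrt{nL})$ suffices. So let $N$ be large.

Let $D$ be the least even integer with $D\ge e^2\log N$. By [1, Lemma 1] and Bernstein's theorem on the approximation of $|t|$, as quoted there, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $D$ and
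$$\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c/D .$$
Put $\tau=\sqrt{\log N/n}\le1$, $L'=\lfloor\eta L/4\rfloor$ and $m_i=L'\tau\int t^+d\nu_i$. By symmetry,
$$\varepsilon:=(m_1-m_0)/4\ge cN\tau/\log N=cN/\sqrt{n\log N}. \tag{5.4}$$
Choose $\xi^*\in[0,\eta)$ so that $W_0=(m_0+\varepsilon+\xi^*)/\eta$ is an integer. Then $W_0\le L/4+1$ and $\varepsilon\le L/16$, so Lemma 5.2 applies.

Under prior $i$, let $\xi_r/\tau$ be independent with law $\nu_i$ in $L'$ day intervals. Put $\xi_r=\xi^*$ in one further day interval, and $\xi_r=0$ in the remaining ones. Set $\theta_r=\xi_r-\zeta(\pi_0)\in[-1,2]$.

Then $\Sigma=\sum_r\xi_r^+$ has mean $\eta W_0-\varepsilon$ under prior $0$, and mean $\eta W_0+3\varepsilon$ under prior $1$. Its variance is at most $L\tau^2$. By (5.4), this is at most $\varepsilon^2/8$ for large $N$, uniformly in $n$. By Chebyshev's inequality and Lemma 5.2, the priors give mass at least $7/8$ to $\{W\le W_0\}$ and $\{W\ge W_0+\varepsilon\}$, respectively.

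It remains to compare the laws of the sample. The sample means are sufficient. In each of the $L'$ intervals, the sample mean, shifted by $\zeta(\pi_0)$ and multiplied by $\sqrt n$, has density
$$f_i(z)=\int\Phi'\big(z-t\sqrt{\log N}\big)\,d\nu_i(t).$$
By the Cauchy–Schwarz inequality and the matching moments,
$$\Big(\int|f_1-f_0|\Big)^2\le\int\frac{(f_1-f_0)^2}{\Phi'}=\sum_{l>D}\frac{(\log N)^l}{l!}\Big(\int t^l\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{l>D}e^{-l}\le4N^{-7}.$$
The mixed laws are products over the intervals, so their total variation distance is at most $N^{-5/2}$. Now (5.3), (5.4) and (T) prove (b). •

This gives the lower bounds in Theorem 2.1(a) and (b). For the supremum in (b), take $N=n$. The next result is Theorem 2.1(c).

**Theorem 5.4**

In Example 5.1, let $\mu_0$ have independent standard normal marginals. For $n\ge n_0(\beta)$, every marginal-wise estimate satisfies
$$\mathrm E\,d_H(\psi(\hat\mu),\psi(\mu_0))\ge c\,\omega(N/\sqrt n).$$

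**Proof**

By Lemma 5.2, the true solution has $w=0$. Put $h=n^{-1/2}$ and $b=6\beta+7$, and assume $bh\le1$. For a day interval $r$, let
$$\mathcal A_r=\{\hat F_r(h)\le1/2-2h\}.$$
We have $\Phi(-t)\le1/2-t/3$ on $[0,1]$. So if $\theta_r=bh$, then $F_r(h)\le1/2-(2\beta+2)h$, and (2.3) gives $\mathrm P(\mathcal A_r)\ge3/4$.

The event $\mathcal A_r$ depends only on the $r$-th sample. The likelihood ratio of that sample with respect to $\theta_r=0$ has second moment $e^{b^2}$. By the Cauchy–Schwarz inequality, $\mathrm P(\mathcal A_r)\ge2c_1$ under $\mu_0$, where $c_1=e^{-b^2}/4$. Hence, with probability at least $c_1$, at least $c_1L$ of these events occur.

By (2.3), the expected number of night intervals that are not regular for $\hat\mu$ is at most $400\beta^2L/n$. By Markov's inequality, for $n\ge n_0(\beta)$ this number exceeds $c_1Lh/2$ with probability at most $c_1/2$.

Thus, with probability at least $c_1/2$, at least $c_1L$ events $\mathcal A_r$ occur and at most $c_1Lh/2$ night intervals are irregular. In that case take $x\in\psi(\hat\mu)$ with multiplier $\pi$.

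- If $\pi\le1+h$, then (5.1) is negative on $[0,h]$ whenever $\mathcal A_r$ occurs. So $s_r\ge h$ in these intervals, and $\sum_rw_r\ge c_1Lh$.
- If $\pi>1+h$, then at least $Lh$ night intervals have $p_r<\pi$. By (5.2), the regular ones among them have $w_r=1$.

In both cases the $w_r$ of the regular intervals sum to at least $c_1Lh/2$. By (5.2), at most one of them lies strictly between $0$ and $1$. As in (5.3), $\|w\|\ge\omega(c_1Lh/2)/2$. •

The last example shows why level constraints were allowed for only one plant.

**Example 5.5**

Take two storage plants of efficiency $\eta<1$. The content of each must stay in $[0,1]$, and must start and end at $0$. In intervals $r<N$ the plants take turns in pumping an amount $w_r\in[0,1]$. In interval $r>1$, only the plant whose turn came at $r-1$ may generate, with output $s_r\in[0,1]$. The contract supplies $e_1\in[0,1]$ at no cost, and all other variables vanish.

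Let $q_r^\pm=1$. Let the demands be independent and normal with variance $1$ and means
$$\theta_1=0,\qquad\theta_r=-(1-\eta)/2\quad(1<r<N),\qquad\theta_N=\eta/2-h,$$
where $0\le h\le\eta^{N-1}/2$. The schedule $w_r=1/2-h\eta^{r-N}$, $s_{r+1}=\eta w_r$, $e_1=w_1$ is feasible and has tender $\theta$. Hence the optimal schedules are exactly the feasible ones with tender $\theta$.

For such a schedule, let $v_r$ be the total content after interval $r$. Since $s_r\le v_{r-1}$,
$$v_r=v_{r-1}-(1-\eta)s_r-\eta\theta_r\ge\eta(v_{r-1}-\theta_r)\qquad(1<r<N).$$
Thus $v_{r-1}-\eta/2\le(v_r-\eta/2)/\eta$. As $v_{N-1}=\eta/2-h$ and $v_1=\eta w_1$, every optimal schedule has $w_1\le1/2-h\eta^{1-N}$.

Compare $h=0$ with $h=\frac12\min\{\eta^{N-1},n^{-1/2}\}$. The divergence of the samples is at most $1/8$. By (T), every estimator has maximal expected error at least
$$\tfrac1{32}\min\{1,\ \eta^{1-N}n^{-1/2}\}.$$
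So the upper bound in Theorem 2.1(a) fails when two plants have level constraints.

**Remark 5.6**

For independent demands with level constraints for one plant and $N\le e^n$, our results place the worst-case minimax error between $c\,\rho(N,n\log N)$ and $C\rho(N,n)$. We have not determined its exact order in that case.
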